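# Fully and Confluently Persistent Data Sketching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *persistent sketch* is a small summary that can be queried about any earlier version of a data stream. The known constructions are only *partially* persistent: every update must be applied to the newest version. Data under version control is also forked (*full* persistence) and merged (*confluent* persistence). We ask what these operations cost a sketch.

We consider $m$ operations that do not depend on the sketch's random choices. A merge takes the union of two histories, and the sketch may give each version a name of $O(\log m)$ bits. In this model, forks are free. However the versions branch, $O(m/\Delta+\log m)$ words suffice to estimate any given frequency in any version within $\Delta$, with constant probability. The same sketch supports window and join size queries.

Merges are not free. With $\mu$ of them we use $O(\min\{m,\frac m\Delta\sqrt{\mu+1}+\mu\}+\log m)$ words. When $m/\Delta$ is polynomial in $m$ and the universe has polynomial size at least $m/\Delta$, we prove that no sketch does better. The bounds match up to a constant factor unless $\mu$ lies just below $(m/\Delta)^2$, where a logarithmic gap remains. In the same setting, names of $\Omega(\log m)$ bits are necessary for sublinear space.

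## 1. INTRODUCTION

Not every history is a line. A data set may be rolled back, extended in several directions at once, and later reconciled. Driscoll, Sarnak, Sleator and Tarjan [8] called a data structure *partially persistent* if its old versions can be read, and *fully persistent* if they can also be updated. A structure whose versions can in addition be combined is *confluently persistent* [9]. One of the main results of [8] is that, for pointer structures of bounded in-degree, full persistence is asymptotically no more expensive than partial persistence.

Wei, Luo, Yi, Du and Wen [14] brought partial persistence to sketches. For a stream of length $m$, they add $O(m/\Delta)$ words to an ordinary sketch and answer queries on any past window, at the price of an additive error $\Delta$ in each counter. They mention the two stronger forms of persistence and set them aside. This paper determines what those forms cost.

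There are two obstacles. First, the techniques of [14] take occasional readings of exact counters, and only the newest version has exact counters. When an update arrives on an old version, the sketch must continue from an estimate. The result may later be forgotten and estimated again, so errors accumulate. Second, the tree of versions has $m$ edges, so a small sketch cannot even remember which version descends from which.

### 1.1 Related Work

#### *Persistent data structures.*

General methods are known for full persistence [8] and confluent persistence [5, 9]. They are exact and use at least linear space. Cohen, Kaplan and Milo [4] showed that immutable labels which determine ancestry in a growing tree need linear length in the worst case. Our names escape this bound because they are interpreted with the help of the sketch, and only have to determine ancestry to a small, changing sample.

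#### *Streaming algorithms.*

The sketches of [14] were developed further in [16]. Shi et al. [13] gave persistent sketches for prefixes and suffixes, and Yin et al. [15] recently gave faster persistent matrix sketches. All of this work concerns a single line of versions. Cohen's size estimation framework [3] handles unions in an acyclic graph by attaching a whole sketch to every node. We know of no earlier sketch with small total size for branching histories.

#### *Sources of our techniques.*

Our estimator generalizes the sampled counter of [14]. Similar corrections appear in counting samples [10] and distributed tracking [11], and our treatment of unions resembles the unbiased volume estimator of [2]. Sampling with a bias toward recent data is well known [1], as is the use of uneven budgets across scales to remove logarithmic factors [12]. Our naming scheme is inspired by node splitting [8]. One step of the lower bound is a reconstruction argument in the style of Dinur and Nissim [7].

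### 1.2 Preliminaries

Elements come from $[n]=\{1,\dots,n\}$, and a word has $\Theta(\log(mn))$ bits. Logarithms are binary unless written $\ln$.

The sampled counter of [14] records its exact value after each increment with probability $1/\Delta$. A past value is estimated by the last record before it plus $\Delta-1$, or by $0$ if there is no such record. This estimate is unbiased and has variance $O(\Delta^2)$.

### 1.3 Problem Formulation

Version $0$ is empty. The operation at time $t=1,\dots,m$ creates version $t$ and has one of two forms.

- **insert**$(v,i)$: the new version has *parent* $v<t$ and carries the element $i$.
- **merge**$(v,v')$: the new version has parent $v$ and *second parent* $v'$, and carries no element.

The parent links form the *version tree*. "Ancestor" and "descendant" always refer to this tree and include the version itself. Let $P(v)$ be the set of ancestors of $v$.

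The *history* $H(v)$ is the set of versions reachable from $v$ through parents and second parents, including $v$. The frequency $f_i(v)$ is the number of insertions of $i$ in $H(v)$. An insertion shared by both sides of a merge is thus counted once. Without merges, $H(v)=P(v)$. If $u$ is an ancestor of $v$, the *window* $(u,v]$ is $P(v)\setminus P(u)$.

A *point query* asks for the frequency of an element in a version or window. A *join size query* asks for the inner product $\langle\mathbf f,\mathbf g\rangle$ of two such frequency vectors. The operations and the query are fixed independently of the sketch's random choices.

Each operation returns a *handle* of $b$ bits, which never changes. The user refers to a version by presenting its number and its handle. The sketch cannot read any other handle unless it has stored a copy. Handles held by the user do not count toward the space. The user has to keep a name for each version of interest in any case, and our handles are only a constant factor longer than version numbers.

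### 1.4 Our Results

#### *Fully persistent sketch.*

Given $s\le m$, our sketch uses $O(s+\log m)$ words with high probability. At every time $t$ it returns unbiased estimates with standard deviation $O(t/s)$, for any version or window of any version tree. Taking $s=\Theta(m/\Delta)$ gives the worst-case space bound that [14] obtains for a line. The join size error is at most a constant times that of [14]. Updates take $O(\log^2m)$ amortized time.

#### *Confluently persistent sketch.*

The same sketch supports merges at $O(1)$ extra words each. If a version has $k-1$ merges in its history, its standard deviation bound grows by a factor of $\sqrt k$.

#### *Lower bounds.*

Suppose that $m/\Delta\ge m^{\gamma}$ for a fixed $\gamma>0$, that $m/\Delta\le n\le m^{O(1)}$, and that handles have $\Theta(\log m)$ bits with a sufficient constant. Then the optimal space for point queries with error $\Delta$ and $\mu\le m/2$ merges is

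$$\Theta\Big(\min\Big\{m,\ \frac m\Delta\sqrt{\mu+1}+\mu\Big\}\Big)\ \text{words}.$$

The exception is the range $(m/\Delta)^{2-\gamma}<\mu<(m/\Delta)^2$, where our lower bound may be smaller by a factor of $O(\log m)$. If handles are shorter than a small constant times $\log m$, then $\Omega(m)$ words are needed even without merges.

The main text gives the constructions and the ideas behind the analysis. Full proofs are in the appendix.

### 1.5 An Illustrating Example

A repository receives $10^{10}$ insertions, each on an arbitrary earlier version. With $s=2\cdot10^5$, the sketch holds about $3\cdot10^5$ live insertions in expectation and issues 82-bit handles. It estimates any frequency in any version with standard deviation at most $10^5$. A uniform sample with the same worst-case guarantee would have to keep half of all insertions. For a version with 99 merges in its history, our bound becomes $10^6$.

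## 2. A BASELINE SOLUTION

The simplest approach keeps each insertion with probability $p$ and keeps every merge. The handle of a version points to its nearest kept ancestor. Counting kept insertions and dividing by $p$ gives variance up to $m/p$. Error $\Delta$ therefore needs $O(m^2/\Delta^2+\mu)$ words, which for small $\mu$ is the square of our target.

It does not help to imitate [14] by storing an estimate of the counter at each kept insertion. That estimate is computed from earlier kept insertions, so we get the same estimator again. The next section uses a different observation: a path can return to the distant past only a few times, because the ages of its edges add up to at most $m$. Recent versions should therefore be remembered well, and old ones only roughly.

## 3. LIFETIME-BASED PERSISTENT SKETCH

This section assumes that there are no merges.

### 3.1 Random Lifetimes

Fix an integer $1\le s\le m$, and let $L=\lceil\log(m/s)\rceil$ and $\Delta_t=t/s$. Each insertion $u$ draws an independent *level* $\ell(u)\in\{0,\dots,L\}$ with $\Pr[\ell(u)\ge j]=2^{-j}$. Version $0$ has level $L$. For $u\le t\le m$, define

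$$w(u,t)=\text{the least power of two that is at least }\max\Big\{1,\frac{\sqrt{t^2-u^2}}{s}\Big\}.$$

Version $u$ is *live* at time $t$ if $2^{\ell(u)}\ge w(u,t)$, and *dead* otherwise. The following properties are immediate.

- **(P1)** An insertion $u$ is live at time $t$ with probability $1/w(u,t)$. Every version is live when created, dead versions stay dead, and versions of level $L$ never die.
- **(P2)** If $u\le u'\le t$, $\ell(u)\le\ell(u')$, and $u$ is live at time $t$, then so is $u'$.
- **(P3)** If $w(u,t)>1$, then $w(u,t)^2\le4(t^2-u^2)/s^2$.

Few versions are live at once, since

$$\sum_{u=0}^t\frac1{w(u,t)}\le1+\int_0^t\frac{s\,du}{\sqrt{t^2-u^2}}=1+\frac{\pi s}2.\tag{1}$$

The sketch stores the *skeleton*, which is the version tree with all dead versions contracted away.

### 3.2 Handles

A handle must lead to the nearest live ancestor of its version at any future time. We achieve this with nested intervals of integers.

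A *block of level $j$* is an interval of $8^j$ integers. Each version $u$ owns one or more blocks of level $\ell(u)$, obtained as follows.

**NewBlock$(u)$.** If $\ell(u)=L$, give $u$ the next $8^L$ unused integers. Otherwise, let $a$ be the nearest live ancestor of $u$ with $\ell(a)>\ell(u)$. If the latest block of $a$ has fewer than $8^{\ell(u)}$ integers left, call NewBlock$(a)$. Then cut the next $8^{\ell(u)}$ integers from the latest block of $a$ and give them to $u$.

A new version calls NewBlock once. The first integer of this block is its handle, and is set aside so that no smaller block contains it. The sketch stores only the blocks whose owners are live.

LEMMA 3.1. *At any time, the nearest live ancestor of $v$ owns the smallest stored block that contains the handle of $v$.*

### 3.3 Fully Persistent Sketch

**Update.** To process an insertion $x$ of element $i$, first discard the versions that die at time $x$. Resolve the parent's handle, attach $x$ to the skeleton, and call NewBlock$(x)$.

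Let $\pi(x)$ be the nearest proper ancestor of $x$ that carries $i$ and is live at time $x$. Set

$$c(x)=c(\pi(x))+w(\pi(x),x),$$

or $c(x)=0$ if $\pi(x)$ does not exist. The value $c(x)$ estimates the frequency of $i$ in the parent of $x$.

The pointers $\pi$ form a forest. Let $F_i$ be the part of it that is reachable from the live insertions of $i$. We store only those nodes of $F_i$ that are live or have at least two children in $F_i$, so there are at most twice as many stored nodes as live ones. A stored node $z$ keeps $z$, $c(z)$, and a link to the nearest stored node above it. It also keeps its *entry* $(y,c(y))$, where $y$ is the child of that node on the way to $z$.

A new node is always attached to a live one. A death removes at most one leaf and splices out at most one node, whose child inherits its link and entry. Hence each event changes $O(1)$ words.

**Point query.** At time $t$, let $x$ be the nearest live ancestor of $v$ that carries $i$. Return

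$$\hat f_i(v)=c(x)+w(x,t),\tag{2}$$

or $0$ if there is no such $x$. This has the form of the estimator of [14], but both the recorded value and the correction now depend on age.

**Window point query.** Let $y$ and $x$ be the first and last live insertions of $i$ in the window. Return $0$ if there are none, and $w(y,t)$ if $x=y$. Otherwise, the $\pi$-chain of $x$ passes through $y$. Let $y'$ be the child of $y$ on this chain, which is stored as an entry, and return

$$w(y,t)+c(x)+w(x,t)-c(y').\tag{3}$$

**Join size estimation.** Estimate $\mathbf f$ and $\mathbf g$ from two independent sketches and return $\langle\hat{\mathbf f},\hat{\mathbf g}\rangle$. For a self-join, or a join of two versions of the same data, run two independent copies.

### 3.4 Analysis

**Error guarantees.**

THEOREM 3.2. *At time $t$, the estimate of a frequency $f_i$ is unbiased. Its variance is at most $4\Delta_t^2$ for a version and $8\Delta_t^2$ for a window, and in both cases at most $2\Delta_tf_i$. With probability at least $1-\delta$, the error is $O(\Delta_t\log(2/\delta))$.*

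The idea is that a pointer from $x$ back to $u$ contributes $O((x^2-u^2)/s^2)$ to the variance. These contributions telescope along a path, however often the path returns to an old version.

THEOREM 3.3. *Let $\Delta_{\mathbf f}$ and $\Delta_{\mathbf g}$ be the current values of $\Delta_t$ in the two sketches. The join size estimate is unbiased, with variance at most*

$$10\big(\Delta_{\mathbf f}^2\|\mathbf g\|_2^2+\Delta_{\mathbf g}^2\|\mathbf f\|_2^2\big).$$

The squared error bound in Theorem 4.2 of [14] consists of the two terms in parentheses and two further nonnegative terms. So nothing is lost, beyond a constant factor, in passing from lines to trees.

**Space complexity.**

THEOREM 3.4. *Handles have at most $\lceil\log(m+1)\rceil+3L\le4\log m+5$ bits. With probability at least $1-\delta$, the sketch uses $O(s+\log(m/\delta))$ words at all times.*

**Query time.** We keep the skeleton, its restrictions to each element and each level, and the stored blocks as parenthesis sequences in balanced trees with prefix sums. Positions in the skeleton are compared by order maintenance [6], and death times are kept in a heap. Finding an innermost enclosing pair then takes $O(\log m)$ time, and so does query (2).

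NewBlock searches at most $L$ levels and is called $O(1)$ times per operation in the amortized sense (Appendix A.4). An update therefore takes $O(\log^2m)$ amortized time. The other queries can be answered by traversing the sketch.

## 4. CONFLUENTLY PERSISTENT SKETCH

### 4.1 Supporting Merges

**Update.** A merge is attached below its first parent and is given level $L$, so it never dies. It also stores the handle of its second parent. Nothing else changes.

**Point query.** Resolve the handle of $v$ and mark its live ancestors. For each marked merge, resolve its stored handle and do the same. This marks exactly the live members of $H(v)$, because all merges are live.

Let $A$ be the set of marked insertions of $i$, and let $K$ be the closure of $A$ under $\pi$. Call $y\in K$ *late* if $\pi(y)$ exists and has an earlier child in $K$. Return

$$\hat f_i(v)=\sum_{x\text{ a leaf of }K}\big(c(x)+w(x,t)\big)-\sum_{y\text{ late}}c(y).\tag{4}$$

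All these numbers are available. A leaf of $K$ is live. A late node has a parent with two children in $F_i$, so it is stored as an entry.

### 4.2 Analysis

THEOREM 4.1. *Suppose that $H(v)$ contains $k-1$ merges. At time $t$, estimate (4) is unbiased and has variance at most $\min\{4k\Delta_t^2,\,2\Delta_tf_i(v)\}$. With probability at least $1-\delta$, its error is at most*

$$4\Delta_t\sqrt{k\ln(2/\delta)}+8\Delta_t\ln(2/\delta).$$

*For two versions with parameters $k_{\mathbf f}$ and $k_{\mathbf g}$, the join size estimate is unbiased, with variance at most $6(k_{\mathbf f}\Delta_{\mathbf f}^2\|\mathbf g\|_2^2+k_{\mathbf g}\Delta_{\mathbf g}^2\|\mathbf f\|_2^2)$. Theorem 3.4 holds with $O(\mu)$ additional words, where $\mu$ is the total number of merges.*

A history is a union of $k$ root paths, which may overlap and so have dependent errors. Formula (4) is chosen so that the total error is still a single martingale. This gives a factor of $\sqrt k$ instead of $k$.

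## 5. LOWER BOUNDS

Let $\Delta$ be a positive integer, let $S=m/\Delta$, and assume $n\ge S$ and $\mu\le m/2$. Call a sketch *accurate* if, after any sequence of at most $m$ operations with at most $\mu$ merges, it answers any fixed point query on a version within $\Delta$ with probability at least $2/3$.

Let $M$ be its worst-case size in bits, and let $b\ge1$ be its handle length. The sketch may have any form, unlimited time, and free access to a random string. Below, $C$ is a sufficiently large absolute constant.

THEOREM 5.1. *Every accurate sketch satisfies the following.*

*(a) If $q$ is an integer with $1\le q\le\min\{\mu+1,\Delta^2\}$ and $S\ge Cb\sqrt q$, then*

$$M=\Omega\Big(S\sqrt q\,\log\frac S{b\sqrt q}\Big).$$

*(b) If $\min\{\mu,S\}\ge Cb$, then*

$$M=\Omega\Big(\mu\log\frac{\min\{\mu,S\}}b\Big).$$

For (a), we hide a random permutation in each of $q$ branches. Merging the branches lets us ask for subset sums of $q$ hidden bits, and error well below $\sqrt q$ reveals most of those bits. A binary search over positions supplies the logarithm. For (b), the permutations are hidden in the order of the merges.

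The next theorem shows that the sketch must be allowed to choose the names.

THEOREM 5.2. *If $S\ge C$ and $b\le\frac1{30}\log S$, then every accurate sketch has $M=\Omega(m\log S)$, even for $\mu=0$.*

Together with Theorem 4.1, these bounds give our main result.

THEOREM 5.3. *Fix $0<\gamma<1$. Assume that $S\ge m^\gamma$, $S\le n\le m^{O(1)}$, $\mu\le m/2$, and $4\log m+5\le b=O(\log m)$. Let*

$$B=\min\{m,\ S\sqrt{\mu+1}+\mu\}.$$

*If $\mu\le S^{2-\gamma}$ or $\mu\ge S^2$, the smallest accurate sketch has $\Theta(B\log m)$ bits. For the remaining values of $\mu$, its size is between $\Omega(B)$ and $O(B\log m)$ bits.*

## 6. CONCLUSION

For point queries with additive error, a sketch can support arbitrary forks in the same asymptotic space as a single stream. With $\mu$ merges the space grows by a factor of about $\sqrt\mu$, until it reaches the cost of storing the merges or the whole input. In the range of Theorem 5.3, this growth is unavoidable.

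Our results are theoretical, and several questions remain. A logarithmic gap is open when $\mu$ is just below $(m/\Delta)^2$. Meeting a prescribed error $\Delta$ requires us to know $m$ up to a constant factor, which [14] does not need. We have also not extended the bounds of [14] for random streams or for purely relative error.

# APPENDIX

## A. DETAILED PROOFS

Sections A.1–A.4 allow merges, so they also prove Theorem 4.1.

### A.1 Proof of Lemma 3.1

PROOF. Any two blocks are nested or disjoint. The blocks containing the handle of $v$ are the first block of $v$, the block from which it was cut, and so on. Let their owners be $v=u_0,u_1,\dots,u_r$. Each is a proper ancestor of the previous one, and $u_r$ is live because it has level $L$.

Let $u_j$ be the first live owner. Suppose that some live ancestor $a$ of $v$ is nearer to $v$ than $u_j$. Then $a$ lies strictly between $u_h$ and $u_{h-1}$ for some $1\le h\le j$. It was live when the block of $u_{h-1}$ was cut, and NewBlock passed over it. Hence $\ell(a)\le\ell(u_{h-1})$. Since $a<u_{h-1}$, property (P2) shows that $u_{h-1}$ is live, a contradiction. □

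### A.2 Proof of Theorem 3.2

#### *Scans.*

A *scan* of a set $U$ of insertions reveals their levels one at a time. Before revealing $\ell(u)$, it fixes a weight $w_u\in\{1,2,4,\dots,2^L\}$. The choices of $u$ and $w_u$ may depend on the levels already seen. The scan *keeps* $u$ if $2^{\ell(u)}\ge w_u$. Its *value* is the total weight kept.

LEMMA A.1. *Suppose that every weight above $1$ is at most $2\Delta$, and that the squares of the kept weights above $1$ always sum to at most $4k\Delta^2$. Then the value $X$ has mean $|U|$ and variance at most $\min\{4k\Delta^2,2\Delta|U|\}$. Moreover,*

$$\Pr\big[\,|X-|U||\ge x\,\big]\le2\exp\Big(-\min\Big\{\frac{x^2}{16k\Delta^2},\frac x{8\Delta}\Big\}\Big).$$

PROOF. Let $X_u=w_u$ if $u$ is kept, and $X_u=0$ otherwise. Given the past, $X_u$ has mean $1$ and variance $w_u-1$. So $X-|U|$ is a sum of martingale differences, and

$$\operatorname{Var}[X]=\mathrm E\sum_{u\in U}(w_u-1)=\mathrm E\sum_{u\text{ kept}}w_u(w_u-1).$$

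The middle expression is at most $2\Delta|U|$, and the last is at most $4k\Delta^2$.

Now let $|\theta|\le1/(4\Delta)$. A step with $w_u=1$ has $X_u=1$ and contributes no error. In every other step, $|\theta X_u|\le1/2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, such a step satisfies

$$\mathrm E\big[e^{\theta(X_u-1)-\theta^2X_u^2}\mid\text{past}\big]\le e^{-\theta}(1+\theta)\le1.$$

Multiplying over these steps and using the bound on the squares gives $\mathrm E\,e^{\theta(X-|U|)}\le e^{4k\Delta^2\theta^2}$. Apply Markov's inequality with $\theta=\pm\min\{x/(8k\Delta^2),1/(4\Delta)\}$. □

#### *The estimator is a scan.*

Fix $v$, $i$ and $t$, and let $U$ be the set of insertions of $i$ in $H(v)$. The *backward scan* visits $U$ from latest to earliest. Let $\tau(u)$ be the earliest kept proper descendant of $u$, or $t$ if there is none, and set $w_u=w(u,\tau(u))$. This weight depends only on levels already revealed. The scan keeps $u$ exactly when $u$ is live at time $\tau(u)$.

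LEMMA A.2. *The backward scan keeps exactly the set $K$ of Section 4.1, and its value is (4).*

PROOF. Every member of $A$ is live up to time $t$, so it is kept. Suppose that $x$ is kept and $u=\pi(x)$. Then $u\in U$, $\tau(u)\le x$, and $u$ is live at time $x$, so $u$ is kept. Thus all of $K$ is kept.

Conversely, let $u$ be kept. If it has no kept proper descendant, it is live at time $t$ and belongs to $A$. Otherwise let $x=\tau(u)$. Since $u$ is live at time $x$, the node $\pi(x)$ is either $u$ or a proper descendant of $u$. In the second case, $\pi(x)$ would be a kept proper descendant of $u$ earlier than $x$, which is impossible. So $\pi(x)=u$. By induction from latest to earliest, every kept node is in $K$.

The same argument shows that $\tau(u)$ is the earliest $\pi$-child of $u$ in $K$, whenever $u$ has one. In that case $w_u=c(\tau(u))-c(u)$. Partition $K$ into chains by following earliest children. A chain with top $y$ and leaf $x$ has total weight $c(x)+w(x,t)-c(y)$. Each top is either late or a root, and roots have $c=0$. Summing over the chains gives (4). □

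If $H(v)=P(v)$, every kept node except the last has a kept proper descendant. Then $K$ has at most one leaf, and (4) reduces to (2).

#### *Bounding the weights.*

PROOF OF THEOREM 3.2. By (P3), every weight above $1$ is at most $2\Delta_t$. The history $H(v)$ is the union of $P(v)$ and the root paths of the second parents of its $k-1$ merges.

Let $u_1<\dots<u_r$ be the kept nodes on one of these $k$ paths, and put $u_{r+1}=t$. Then $\tau(u_j)\le u_{j+1}$, so (P3) gives

$$\sum_{j:\,w_{u_j}>1}w_{u_j}^2\le\frac4{s^2}\sum_{j=1}^r(u_{j+1}^2-u_j^2)\le4\Delta_t^2.$$

Summing over the paths, we can apply Lemma A.1 with $\Delta=\Delta_t$. This proves the claims about point queries on versions in Theorems 3.2 and 4.1.

For a window, visit its insertions of $i$ from earliest to latest, giving each insertion $z$ the weight $w(z,t)$, until one is kept. That one is $y$. Then visit the remaining insertions as in the backward scan of $P(v)$. This second phase keeps the nodes of the $\pi$-chain of $x$ strictly below $y$, so the total value is (3) when $x\ne y$. The other two cases also agree with Section 3.3. Each phase contributes at most $4\Delta_t^2$ to the sum of squares, so Lemma A.1 applies with $k=2$. □

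### A.3 Proof of Theorem 3.3

PROOF. The estimate for element $i$ depends only on the levels of insertions of $i$. Hence all the $\hat f_i$ and $\hat g_i$ are independent, and $\langle\hat{\mathbf f},\hat{\mathbf g}\rangle$ is unbiased. Writing $\alpha_i=\operatorname{Var}[\hat f_i]$ and $\beta_i=\operatorname{Var}[\hat g_i]$, we have

$$\operatorname{Var}\big[\langle\hat{\mathbf f},\hat{\mathbf g}\rangle\big]=\sum_i\big(\alpha_ig_i^2+\beta_if_i^2+\alpha_i\beta_i\big).$$

The second variance bound of Lemma A.1 gives

$$\alpha_i\beta_i\le4\Delta_{\mathbf f}\Delta_{\mathbf g}f_ig_i\le2\Delta_{\mathbf f}^2g_i^2+2\Delta_{\mathbf g}^2f_i^2.$$

Using the first bound for the other two terms, the variance is at most

$$(4k_{\mathbf f}+2)\Delta_{\mathbf f}^2\|\mathbf g\|_2^2+(4k_{\mathbf g}+2)\Delta_{\mathbf g}^2\|\mathbf f\|_2^2.$$

Here $k=2$ for a window. This proves Theorem 3.3 and the join bound in Theorem 4.1. □

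### A.4 Proof of Theorem 3.4

PROOF. Fix a time $t$ and a set of versions of the form $W=\{t_0,\dots,t\}$. Let $a_l$ be the number of versions of level $l$ in $W$. Let $n_l$ be the number of blocks that they have received up to time $t$, and put $V_l=\sum_{h\le l}n_h8^h$.

All but $a_l$ of these $n_l$ blocks have been replaced by a later block of the same owner. When a block is replaced, fewer than $8^{l-1}$ of its integers are left and at most one is set aside. So at least half of it has been cut into blocks of lower level. Their owners are descendants of its owner, and hence lie in $W$.

Each block is cut directly from at most one other block. Therefore $(n_l-a_l)8^l/2\le V_{l-1}$, which gives $V_l\le a_l8^l+3V_{l-1}$. Unrolling this recurrence yields

$$n_j\le\sum_{l\le j}a_l\,(3/8)^{j-l}.\tag{5}$$

First take $W=\{0,\dots,t\}$. Then $n_L\le t+1$, so all handles lie in a range of size $(m+1)8^L$. Also $\sum_jn_j\le\frac85(t+1)$, which is the amortized bound used in Section 3.4.

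Next take $W=\{x\le t:w(x,t)\le2^j\}$. This set contains every live version of level $j$. Summing (5) over $j$ shows that the number of stored blocks is at most $\sum_{x\le t}Y_x$, where

$$Y_x=\sum_{\substack{\ell(x)\le j\le L\\ 2^j\ge w(x,t)}}(3/8)^{j-\ell(x)}\le\frac85.$$

Version $0$ and the merges contribute $1$ each. The variables $Y_x$ for insertions are independent, and

$$\mathrm E[Y_x]\le\sum_{j:\,2^j\ge w(x,t)}\ \sum_{l\le j}2^{-l}(3/8)^{j-l}\le\sum_{j:\,2^j\ge w(x,t)}4\cdot2^{-j}\le\frac8{w(x,t)}.$$

By (1), their sum has mean $O(s)$. A Chernoff bound and a union bound over $t$ show that, with probability at least $1-\delta$, there are never more than $O(s+\mu+\log(m/\delta))$ stored blocks.

Every live version owns a stored block, so this also bounds the skeleton and the stored forests. All stored numbers are polynomial in $m$ and $n$. □

### A.5 Proof of Theorem 5.1

Taking the median of a constant number of independent copies reduces the failure probability to $1/400$. This multiplies $M$ and $b$ by a constant, so we assume that it has been done.

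#### *Reconstruction from subset sums.*

LEMMA A.3. *Let $x\in\{0,1\}^q$ and $\lambda\ge120\Delta/\sqrt q$. Suppose that for each $T\subseteq[q]$ we have a random estimate of $\lambda\sum_{p\in T}x_p$ that is within $\Delta$ with probability at least $399/400$. The estimates may be dependent. Then we can compute $\hat x\in\{0,1\}^q$ whose expected Hamming distance from $x$ is at most $q/50$.*

PROOF. Choose $\hat x$ to minimize the number of sets $T$ whose estimate differs from $\lambda\sum_{p\in T}\hat x_p$ by more than $\Delta$. By Markov's inequality, with probability at least $99/100$ fewer than a quarter of the estimates are wrong. In that event,

$$\Big|\sum_{p\in T}(x_p-\hat x_p)\Big|\le\frac{2\Delta}\lambda$$

for more than half of all sets $T$.

Let $d$ be the Hamming distance, and suppose $d\ge1$. For uniform $T$, the sum above is a shifted binomial variable with $d$ trials. It takes each value with probability at most $\min\{1/2,1/\sqrt d\}$.

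If $2\Delta/\lambda<1$, the permitted range contains only one integer, which is a contradiction. Otherwise it contains at most $6\Delta/\lambda$ integers. Then $6\Delta/(\lambda\sqrt d)>1/2$, so $d<144\Delta^2/\lambda^2\le q/100$. The expected distance is thus at most $q/100+q/100$. □

#### *Hidden permutations.*

LEMMA A.4. *Let $N\ge10b$ be a power of two and let $\lambda\ge120\Delta/\sqrt q$. Partition $[R]$ into groups of size $q$. Suppose that for all permutations $\sigma_1,\dots,\sigma_R$ of $[N]$, some sequence of operations creates versions $v_{p,r}$, for $p\in[R]$ and $r\in[N]$, such that:*

*1. the version numbers and the length of the sequence do not depend on the permutations;*

*2. for every nonempty subset $T$ of a group and all choices of $r_p$, the versions $v_{p,r_p}$ with $p\in T$ can be merged without exceeding $m$ operations or $\mu$ merges;*

*3. each element $i\in[N]$ has frequency $\lambda\,|\{p\in T:\sigma_p(i)\le r_p\}|$ in the result.*

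*Then $M\ge\frac14RN\log\frac N{10b}$.*

PROOF. Choose the permutations independently and uniformly, and let $\Sigma$ be the state of the sketch after the sequence. All entropies below are conditioned on the sketch's random string.

For a power of two $h$ with $10b\le h\le N$, divide $[N]$ into consecutive cells of length $h$. Let $E_h$ record which cell contains $\sigma_p(i)$, for all $p$ and $i$. Let $X_h$ consist of the $RN$ bits that say whether $\sigma_p(i)$ is in the first half of its cell. The pairs $(E_h,X_h)$ and the values $E_{h/2}$ determine each other, and $E_N$ is constant. Moreover,

$$H(X_h\mid E_h)=\frac{RN}h\log\binom h{h/2}\ge\frac{RN}2.$$

Let $G_h$ list the handles of all $v_{p,r}$ for which $r$ ends the first half of a cell. This list has $RNb/h\le RN/10$ bits.

Suppose that we are given $\Sigma$, $E_h$ and $G_h$. Fix an element $i$ and a group. For each $p$ in the group, let $r_p$ end the first half of the cell containing $\sigma_p(i)$. For each nonempty subset $T$ of the group, start from a fresh copy of $\Sigma$, merge the versions $v_{p,r_p}$ with $p\in T$, and query $i$. For the empty set, answer $0$. These answers satisfy the hypothesis of Lemma A.3.

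We can therefore guess $X_h$ with an expected fraction of at most $1/50$ of its bits wrong. Let $h_2$ denote binary entropy. By Fano's inequality and concavity,

$$H(X_h\mid\Sigma,E_h,G_h)\le RN\,h_2(1/50)\le0.15\,RN.$$

It follows that

$$I(X_h;\Sigma\mid E_h)\ge(0.5-0.15-0.1)\,RN=RN/4.$$

By the chain rule, these quantities sum over $h$ to at most $H(\Sigma)\le M$. There are at least $\log(N/10b)$ values of $h$. □

PROOF OF THEOREM 5.1. (a) Let $R=q$ and $\lambda=\lceil120\Delta/\sqrt q\rceil$. Since $q\le\Delta^2$, we have $\lambda\le121\Delta/\sqrt q$. Let $N$ be the largest power of two that is at most $m/(2q\lambda)$. Then $S/(484\sqrt q)\le N\le n$.

Grow $q$ branches from version $0$. Branch $p$ inserts a run of $\lambda$ copies of each element of $[N]$, with element $i$ in run number $\sigma_p(i)$. Let $v_{p,r}$ be the version after $r$ runs. This takes at most $m/2$ operations, and combining branches takes at most $q-1\le\mu$ merges. The branches share no insertions, so their frequencies add. Lemma A.4 applies with $RN=\Omega(S\sqrt q)$.

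(b) Let $q=1$ and $\lambda=120\Delta$. Let $N$ be the largest power of two that is at most $\min\{\mu,S/240\}$, and let $R=\lfloor\mu/N\rfloor$.

For each $i\in[N]$, grow a branch from version $0$ with $\lambda$ copies of $i$, ending at a version $z_i$. This takes at most $m/2$ operations. Then, for each $p\in[R]$, start from version $0$ and merge in the versions $z_i$ in increasing order of $\sigma_p(i)$. Let $v_{p,r}$ be the version after $r$ of these merges. We use $RN\le\mu$ merges in all, and groups of size one need no further merges. Lemma A.4 applies with $RN\ge\mu/2$. □

### A.6 Proof of Theorem 5.2

PROOF. Let $N$ be the largest power of two that is at most $S/6$. On a single branch, insert $3\Delta$ copies of each of $1,\dots,N$ in this order. Let $v_r$ be the version after the copies of $r$. Then create $\lfloor m/2\rfloor$ further versions. The $j$-th inserts element $N+1$ into $v_{r_j}$, where the $r_j$ are independent and uniform in $[N]$.

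Let $\Sigma$ be the final state and let $G_j$ be the handle of the $j$-th of these versions. As before, we condition on the random string. An element $i\le N$ has frequency $3\Delta$ in this version if $i\le r_j$, and $0$ otherwise. So, given the leading bits of $r_j-1$, one point query reveals the next bit with probability at least $2/3$. Fano's inequality and the chain rule give

$$I(r_j;\Sigma,G_j)\ge\big(1-h_2(1/3)\big)\log N\ge0.08\log N.$$

Hence $I(r_j;\Sigma)\ge0.08\log N-b$. Since the $r_j$ are independent,

$$M\ge\lfloor m/2\rfloor\,(0.08\log N-b)=\Omega(m\log S).\qquad\square$$

### A.7 Proof of Theorem 5.3

PROOF. For the upper bound, let $s=\lceil4S\sqrt{\mu+1}\rceil$. If $s>m$, store every operation, which takes $O(m)=O(B)$ words.

Otherwise, use our sketch. By Theorem 4.1, the variance is at most $4(\mu+1)m^2/s^2\le\Delta^2/4$, so the error exceeds $\Delta$ with probability at most $1/4$. Let the sketch give up if it ever exceeds its space bound for $\delta=1/12$. It is then accurate and uses $O(B+\log m)=O(B)$ words in the worst case.

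For the lower bound, put $q=\min\{\mu+1,\Delta^2\}$. Whenever $\mu\le S^2$, we have $\mu\le S\sqrt{\mu+1}$, and so $B\le2S\sqrt q$. There are three cases.

- If $\mu\le S^{2-\gamma}$, then $S/(b\sqrt q)=m^{\Omega(1)}$, and Theorem 5.1(a) gives $M=\Omega(B\log m)$.
- If $\mu\ge S^2$, then $B=O(\mu)$, and Theorem 5.1(b) gives $M=\Omega(B\log m)$.
- Suppose that $S^{2-\gamma}<\mu<S^2$. If $S\ge Cb\sqrt{\mu+1}$, Theorem 5.1(a) gives $M=\Omega(B)$. Otherwise $B=O(b\mu)=O(\mu\log m)$, and Theorem 5.1(b) gives $M=\Omega(\mu\log m)=\Omega(B)$. □
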